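# Subpolynomial Evaluation Cost for Shamanskii-Like Methods at Isolated Singular Roots of Holomorphic Fredholm Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider holomorphic equations in a separable complex Banach space with an isolated root of multiplicity at most $\mu$, at which the derivative is Fredholm of index zero. No regularity of the singularity and no bound on the nullity are assumed. We show that r-order two can be attained with one derivative evaluation and $\mu^{O(1/\log\log\mu)}$ function evaluations per step. In infinite-dimensional Hilbert space, every deterministic method of this kind needs $\mu^{\Omega(1/(\log\log\mu)^2)}$ function evaluations per step in the worst case. If the nullity is at most a fixed $d\ge1$, the optimal number there is $\exp(\Theta((\log\mu)^{d/(d+1)}))$. The results concern asymptotic rates in exact arithmetic, and only evaluations are counted.

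**1. Introduction.** Let $F$ be a smooth map of a Banach space $E$ into itself, and let $F(x^*)=0$. Much of the work in Newton's method goes into evaluating and factoring the derivative. The method of Shamanskii [21] spreads this work over several function evaluations. A step from $x$ is

$$z_0=x,\qquad z_{i+1}=z_i-F'(x)^{-1}F(z_i),\quad 0\le i<m. \tag{1.1}$$

If $F'(x^*)$ is invertible and $x$ is near $x^*$, each of these chord iterations multiplies the error by $O(\|x-x^*\|)$, so the step has order $m+1$. Brent [2] studied the best balance between the two kinds of evaluation. We ask what becomes of this balance at an arbitrary isolated singular root.

In one variable, multiplicity costs essentially nothing: multiplying the Newton step by the multiplicity restores quadratic convergence [20]. In several variables, Newton's method can behave erratically unless the singularity is *regular* [9], [10]. Regularity requires that the first nonvanishing derivative of the null space component of $F$, of order $k+1$ say, be nondegenerate along some null direction. Under this assumption, Kelley and Suresh [14] obtained superlinear convergence from a cone of initial iterates with two derivatives per step. Kelley [13] reduced the cost to one derivative and two function values. His q-order is any number between $1$ and $(1+\sqrt5)/2$ if $k=1$, and between $1$ and $\sqrt2$ if $k>1$. The cost depends on neither $k$ nor the nullity.

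Without regularity, quadratic convergence can be recovered by deflation and related constructions [8], [11], [15], [17]. There are special methods for nullity one [7], [18] and for roots that need a single deflation [16]. These methods use higher derivatives. Already at a root of nullity one and multiplicity $\mu$, deflation takes $\mu-1$ stages [18]. Karapetyants, Kolmogorov and Zapata [12] recently obtained r-superlinear convergence at roots of nullity one from function values and Jacobians alone, with several Jacobians per step. We know of no published method whose cost per step, over all isolated roots, grows more slowly than every power of $\mu$. We shall construct one that keeps the ration of one derivative per step, and we shall limit how far its cost can be lowered.

We first fix the terminology. From now on $E$ is complex and separable and $F$ is holomorphic. Suppose that $F'(x^*)$ is Fredholm of index zero, with nullity $d$. Choose closed splittings $E=X\oplus Y=X'\oplus Y'$, with $X$ complementary to the null space and $Y'$ complementary to the range. Let $\Pi$ project onto $X'$ along $Y'$. Near the root, the equations

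$$\Pi F(\phi(y)+y)=0,\qquad f(y)=(I-\Pi)F(\phi(y)+y) \tag{1.2}$$

define $\phi(y)\in X$ and a map $f$ between $d$-dimensional spaces, whose derivative vanishes at the root. The *multiplicity* of $x^*$ is the dimension of the local algebra of $f$. It does not depend on the splittings. We use three standard facts about an isolated zero of multiplicity $\mu$ (see [5]): the ideal of $f$ contains all monomials of degree $\mu$; $\mu$ is at least the product of the orders of the components of $f$; and multiplicities multiply under composition.

Let $\mathcal F(\mu)$ consist of the maps holomorphic near the closed unit ball that have an interior root $x^*$ with the following properties. The derivative $F'(x^*)$ is Fredholm of index zero, the multiplicity is at most $\mu$, and $\|F\|$ is bounded away from zero on the ball outside each neighborhood of $x^*$. Every isolated root with such a derivative can be put in this form by translation and scaling. Let $\mathcal F_d(\mu)$ be the subclass with nullity at most $d$.

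A *method* is a deterministic rule that selects points of the unit ball. At each point it asks either for $F$ (a function evaluation) or for $F$ and $F'$ (a derivative evaluation). Its choices may depend on the class and on all earlier answers, but not otherwise on $F$. Evaluations are grouped into steps. If $e_n$ is the distance from $x^*$ to the nearest point used in the first $n$ steps, the *r-order* is

$$\liminf_{n\to\infty}\,\bigl(\log^+(1/e_n)\bigr)^{1/n}. \tag{1.3}$$

Near the root, $c\|x-x^*\|^\mu\le\|F(x)\|\le C\|x-x^*\|$. An r-order greater than one is therefore shared by the points of least residual, which may be regarded as the iterates, and by their residuals.

Let $M(\mu)$ be the least $M$ for which some method, using at most one derivative evaluation and $M$ function evaluations per step, has r-order at least two for every $F\in\mathcal F(\mu)$. Our main result is the following.

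**THEOREM 1.1.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $\mu$ and every separable complex Banach space,*

$$M(\mu)\le\mu^{C/\log\log\mu}.$$

*If $E=\ell^2$, then also $M(\mu)\ge\mu^{c/(\log\log\mu)^2}$.*

Thus, in $\ell^2$, $M(\mu)$ is eventually smaller than every power of $\mu$, but larger than $\exp((\log\mu)^\beta)$ for every $\beta<1$. When the nullity is bounded we can determine the order of growth of its logarithm. Define $M_d(\mu)$ in the same way for the class $\mathcal F_d(\mu)$.

**THEOREM 1.2.** *For each $d\ge1$ there are $c_d,C_d>0$ such that, for all sufficiently large $\mu$,*

$$c_d(\log\mu)^{d/(d+1)}\le\log M_d(\mu)\le C_d(\log\mu)^{d/(d+1)}.$$

*The upper bound holds in every separable complex Banach space, and the lower bound holds for $E=\ell^2$.*

Finally, let $T(\mu)$ be the least number of evaluations per step that gives r-order at least two on $\mathcal F(\mu)$ when any of them may be derivative evaluations.

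**THEOREM 1.3.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $\mu$,*

$$c(\log\mu)^{1/3}\le\log T(\mu)\le C(\log\mu)^{1/2}\log\log\mu.$$

*The upper bound holds in every separable complex Banach space, and the lower bound holds for $E=\ell^2$.*

In $\ell^2$, then, rationing derivatives raises the cost by more than any polynomial: $\log M(\mu)/\log T(\mu)\to\infty$. We have not closed the gaps in Theorems 1.1 and 1.3. Our scheme gains accuracy in cycles of several steps, so its order per step is an average. It needs high precision, and we do not bound the work done before the asymptotic rate sets in. It is not offered as a practical solver, and we report no computations.

The scheme recovers a triangular system of coordinates centered at the root. The coordinates are Laurent coefficients of logarithms, as in the power sums of Delves and Lyness [6]. Their construction is modeled on hypersurfaces of maximal contact and weighted centers in resolution of singularities [1]. A recursion over single variables would cost a factor exponential in $d$, and $d$ can be as large as $\log_2\mu$. The main new device is to round the weights to a floating point grid. All variables whose weights have the same binary exponent can then be treated together, and the recursion has depth $O(\sqrt{\log\mu})$.

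The lower bounds use perturbations that preserve earlier answers, as in the theory of simple roots [3], [4]. They also use the device of introducing new orthogonal directions, familiar from complexity bounds in optimization [19].

Section 2 proves the upper bounds. Section 3 constructs the examples that give the lower bounds.

**2. Analysis of the Acceleration Cycle.** Fix $F\in\mathcal F(\mu)$, with nullity $d$, and put $L=\log\mu$. If $d=0$, then (1.1) with $m=2$ has order three, so we assume $d\ge1$. We first allow the scheme to use finitely many data that depend on $F$. Lemma 2.5 will remove this dependence. In the analysis we place the origin at $x^*$; the scheme does not use its position.

We identify $Y$ and $Y'$ with $\mathbb C^d$ and set $N=30d$. A *grid number* is a number $w=n2^e$, with integers $e$ and $N<n\le2N$. Its *spacing* is $2^e$, and the next smaller grid number is $w-2^e$. When the variables are given positive weights, the *order* of $f$ is the least weight of a monomial that occurs in some component.

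**LEMMA 2.1.** *After a rational linear change of $y$, there are holomorphic functions $u_j(y_j,\dots,y_d)$, with $u_j(0)=0\ne\partial u_j/\partial y_j(0)$, and grid numbers $w_1\ge\dots\ge w_d$, with spacings $\eta_j$. For each $j$ there are also a weight vector $a^j$, rational numbers $e_{ij}$ for $i<j$, and a component $f_{(j)}$ of $f$. They have the following properties, where $K_0$ and $K_j$ are the orders of $f$ in the coordinates $u$ for the weights $w$ and $a^j$.*

(a) *$a^j_i\in\{w_i-\eta_i,w_i\}$ for $i<j$, $\ a^j_j=w_j-\eta_j$, and $a^j_i=w_i$ for $i>j$.*

(b) *Put $n_j=a^j_j/\eta_j$ and $\kappa_j=K_j/\eta_j$. Let $g_j(\tau,y_j,\dots,y_d)$ be the value of $f_{(j)}$ at the point whose last coordinates are $y_j+\tau^{n_j},y_{j+1},\dots,y_d$ and for which*

$$u_i=e_{ij}\tau^{a^j_i/\eta_j},\qquad i<j. \tag{2.1}$$

*Then $g_j(\tau,0)=\gamma_j\tau^{\kappa_j}+\cdots$ with $\gamma_j\neq0$. For small $y$, the coefficient of $\tau^{-n_j}$ in the Laurent expansion of $\Phi_j=\log(g_j/\gamma_j\tau^{\kappa_j})$ on a small circle is $u_j(y)$.*

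(c) *$K_j\le K_0$, $\ K_0\ge2w_1$, and $\prod_j(K_0/w_j)\le\mu$.*

*Proof.* Suppose that $u_1,\dots,u_{j-1}$ have been constructed, and expand $f$ in these functions and $\bar y=(y_j,\dots,y_d)$. Let $o_j(a,\omega)$ be its order when $u_i$ has weight $a_i$ and each entry of $\bar y$ has weight $\omega$. For $\omega=\infty$ we count only monomials free of $\bar y$. Let $\mathcal A_j$ consist of the vectors formed by the first $j-1$ entries of $w,a^1,\dots,a^{j-1}$. For $j\ge2$ we maintain

$$o_j(a,w_{j-1})=o_j(a,\infty),\qquad a\in\mathcal A_j, \tag{2.2}$$

and we show that this value does not change when $a$ is extended.

If $j\ge2$, let $w_j$ be the least grid number such that $o_j(a,w_j)=o_j(a,\infty)$ for all $a\in\mathcal A_j$. The number $w_{j-1}$ qualifies. Very small numbers do not, because $f(0,\bar y)\not\equiv0$. Put $\omega=w_j-\eta_j$, and choose $a\in\mathcal A_j$ with $o_j(a,\omega)<o_j(a,\infty)$. If $j=1$, take $w_1=2N$, $\omega=2N-1$, and $a$ empty. In either case $a^j$ is to begin with $(a,\omega)$. The entries of this vector and $K=o_j(a,\omega)$ are integer multiples of $\eta_j$.

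Choose a component $f_{(j)}$ whose part $P(u,\bar y)$ of weight $K$ is nonzero. Every term of $P$ involves $\bar y$, so $\bar y\cdot\partial_{\bar y}P\not\equiv0$. Choose a rational point $(e,e')$ at which neither this polynomial nor $P$ vanishes. Change $\bar y$ linearly so that $e'$ is its first unit vector, and put $e_{ij}=e_i$. Then

$$g_j(\tau,\tau^{n_j}z)=\tau^{K/\eta_j}H(\tau,z),\qquad H(0,z)=P(e,e'+z),$$

with $H$ holomorphic near the origin. Put $\gamma_j=P(e,e')$ and write $\log(H/\gamma_j)=\sum c_{l,\beta}\tau^lz^\beta$. The Laurent coefficient in (b) is the convergent series

$$u_j(\bar y)=\sum_{|\beta|\ge1}c_{(|\beta|-1)n_j,\,\beta}\,\bar y^\beta ,$$

which we take as the definition of $u_j$. Its derivative with respect to $y_j$ at zero is $e'\cdot\partial_{\bar y}P(e,e')/\gamma_j\ne0$.

Replacing $y_j$ by $u_j$ preserves the order of vanishing of every function of $\bar y$. Hence, for $j\ge2$ and $a'\in\mathcal A_j$,

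$$o_j(a',\infty)=o_{j+1}((a',w_j),w_j)\le o_{j+1}((a',w_j),\infty)\le o_j(a',\infty).$$

For the new vector,

$$K=o_{j+1}((a,\omega),\omega)\le o_{j+1}((a,\omega),w_j)\le o_{j+1}((a,\omega),\infty)\le K,$$

where the last inequality holds because $\gamma_j\ne0$. When $j=1$, multiplying the weights by $w_1/\omega$ shows that the vector $(w_1)$ also satisfies (2.2). Its value there is $w_1$ times the order of vanishing of $f$, hence at least $2w_1$. This completes the induction. It shows that $K_j=K$ and $K_0\ge2w_1$.

Since $a^j\le w$, we have $K_j\le K_0$. Finally, choose an integer $r$ for which all $rw_j$ are integers, and substitute $u_j=z_j^{rw_j}$. The resulting map has multiplicity at most $\mu\prod(rw_j)$, and its components have order at least $rK_0$. This gives the product inequality. ∎

Variables with the same spacing form a *block*. Let the blocks be $I_1,\dots,I_q$, with sizes $d_b$ and spacings $h_1>\dots>h_q$. Put $v_b=h_b/h_{b+1}\ge2$ and $k_b=K_0/(2Nh_b)$. Then $k_1>1$, $k_{b+1}=v_bk_b$, and (c) gives

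$$\prod_bk_b^{d_b}\le\mu,\qquad\sum_{b<q}(q-b)\log v_b\le L,\qquad q=O(\sqrt L),\qquad d\le\log_2\mu. \tag{2.3}$$

We shall compute with truncated power series. An *algebra* $\mathcal R$ will mean a complex polynomial ring modulo a monomial ideal of finite codimension. The sum of the moduli of the coefficients is a submultiplicative norm on it. Holomorphic functions act on $\mathcal R$ by Taylor's formula and can be estimated by their power series.

One cycle of the scheme starts from an error bound $\rho$. All small parameters within the cycle are fixed positive powers of $\rho$. In error estimates, $O(\cdot)$ refers to $\rho\to0$. Its constant may depend on $F$ and on the position within the cycle, of which there are finitely many. Constants in counts of evaluations are absolute unless indicated.

The next lemma shows how one value of $f$ reveals $u_j$.

**LEMMA 2.2.** *Let $D\ge1$ be an integer, $p=3N^2D$, $t=\sigma^{\eta_j}$, and $t^{ND}\le\delta\le t$. Let $y_j,\dots,y_d\in\mathcal R$ satisfy $u_i(y)=O(\sigma^{w_i+\eta_i})$ for $i\ge j$. Adjoin a variable $s$ with $s^{2p+1}=0$, and put $\tau=t(1+s)$. Let $\hat y$ have last coordinates $y_j+\tau^{n_j},y_{j+1},\dots,y_d$, and let it satisfy (2.1) with errors $O(\delta\sigma^{a^j_i})$. Then, from $f(\hat y)$ given with error $O(\delta\sigma^{K_0})$, one can compute $t^{-n_j}u_j(y)$ with error $O(\delta)$.*

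*Proof.* Put $\alpha_i=a^j_i/\eta_j$. Regard $g_j$ as a series in $\tau,u_j,\dots,u_d$, with weights $1,\alpha_j,\dots,\alpha_d$. All its monomials have weight at least $\kappa_j$. Therefore, for some $c>0$,

$$|g_j/\gamma_j\tau^{\kappa_j}-1|\le\tfrac12\quad\text{if }0<|\tau|\le c\text{ and }|u_i|\le c|\tau|^{\alpha_i}\ (i\ge j).$$

Write $\Phi_j=\sum_l\tau^l\Phi_{jl}(u)$. Cauchy's estimates give $\|\Phi_{jl}(u)\|\le2^dr^{-l}$ whenever $r\le c$ and $\|u_i\|\le cr^{\alpha_i}/2$. Since $\eta_i\ge w_i/(2N)$, we may take $r=t^{1+1/(3N)}$ for $l<0$ and $r=t^{1/2}$ for $l\ge0$. This gives

$$\|t^l\Phi_{jl}(u)\|\le2^dt^{|l|/(3N)}. \tag{2.4}$$

The powers $(1+s)^l$, $|l|\le p$, form a basis of $\mathbb C[s]/(s^{2p+1})$. Let $\mathcal L$ extract the coefficient of $(1+s)^{-n_j}$ in this basis. The numbers $\mathcal L(1+s)^l$ grow only polynomially in $l$. Hence (2.4) and Lemma 2.1(b) give

$$\mathcal L\Phi_j=t^{-n_j}u_j(y)+O(t^{ND}).$$

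Both $\hat y$ and the exact point of Lemma 2.1(b) have $u_i=O(\sigma^{a^j_i})$ for all $i$. Estimating the difference monomial by monomial shows that the given value $\hat g$ of $f_{(j)}$ is $g_j+O(\delta t^{\kappa_j})$. So $\log(\hat g/\gamma_j\tau^{\kappa_j})=\Phi_j+O(\delta)$. Because $\mathcal L$ annihilates terms independent of $s$, we may apply it instead to $\log\bigl(\hat g/(\hat g|_{s=0}(1+s)^{\kappa_j})\bigr)$, which is a computable finite sum. ∎

We now describe the scheme. Its parameters are an integer $m$ with $10\le m\le\mu$ and an index $b_0$ such that

$$b_0\in\{0,q\}\quad\text{or}\quad v_{b_0}\ge m. \tag{2.5}$$

Blocks $b\le b_0$ are *low* and are assigned the degree $D_b=10$. The others are *high* and have $D_b=m$. By (2.5),

$$D_ch_c\ge2D_bh_b\qquad\text{for }c<b. \tag{2.6}$$

A *state* consists of a point $y\in\mathcal R^d$ and upper triangular matrices $A_1,\dots,A_q$ over $\mathcal R$. It is *$R$-accurate through $b$* if, for all $c\le b$,

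$$u_{I_c}(y)=O(R),\qquad A_c-\frac{\partial u_{I_c}}{\partial y_{I_c}}(y)=O(R).$$

It is *$\sigma$-admissible above $b$* if $u_i(y)=O(\sigma^{w_i+\eta_i})$ for all $i$ in the blocks after $b$. Admissibility persists when $\sigma$ is increased.

Suppose that a state is $t^{4N}$-accurate through $b$, where $t=\sigma^{h_b}$. Write $I=I_b$ and $S=\operatorname{diag}(t^{n_i})_{i\in I}$. With the later blocks held fixed, put

$$y_I(z)=y_I+A_b^{-1}Sz,\qquad U(z)=S^{-1}u_I(y(z)). \tag{2.7}$$

An estimate for a series in $z$ will always refer to the sum of the norms of its terms on an arbitrary fixed polydisc. Since $N\le n_i\le2N-1$, we have

$$U(0)=O(t^{2N}),\qquad U(z)=z+O(t), \tag{2.8}$$

and the terms of degree greater than $D_b$ total $O(t^{N(D_b-1)+1})$.

Polynomials $\hat U_i=z_i+O(t)$ are easily inverted. Take any subset of the equations $\hat U_i(z)=c_i$, with the $c_i$ and the remaining coordinates of $z$ bounded. The iteration $z_i\leftarrow z_i-\hat U_i(z)+c_i$ contracts by a factor $O(t)$. Finitely many iterations therefore give a bounded $z$ with residual $O(t^{ND_b})$. This is what *solving* will mean below. It requires no evaluations.

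**LEMMA 2.3.** *There are procedures with the following properties.*

(i) *$\mathrm{MODEL}_b(\sigma)$ takes a state that is $\sigma^{4Nh_b}$-accurate through $b$ and $\sigma$-admissible above $b$. It returns a polynomial map $\hat U=U+O(t^{0.8ND_b})$, where $t=\sigma^{h_b}$.*

(ii) *$\mathrm{IMPROVE}_b(R,R')$, with $R'\le R$, takes a state that is $R$-accurate through $b$ and $(R')^{1/(4Nh_b)}$-admissible above $b$. It makes the state $R'$-accurate through $b$, leaving the later blocks unchanged.*

*Apart from its recursive calls, $\mathrm{MODEL}_b(\sigma)$ makes $d_b$ requests, each for one algebra-valued value of $f$ with error $O(\sigma^{mK_0})$. No other information about $f$ is requested.*

*Proof.* We use induction on $b$; $\mathrm{IMPROVE}_0$ does nothing. Write $D=D_b$.

*The procedure MODEL.* We find the components $\hat U_j$, $j\in I_b$, in increasing order, working each time on a fresh copy of the state. Suppose that those already found have errors $O(t^\nu)$, where initially $\nu=N(D-1)$.

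Adjoin variables $\zeta_i$, $i\in I_b$, discarding monomials of total degree greater than $D$ in them. By (2.8), the point $y(t^2\zeta)$ has $u_i=O(t^{n_i+2})=O(\sigma^{w_i+\eta_i})$ for $i\in I_b$. We shall apply Lemma 2.2 at this point, with $\delta=t^{\nu-1}$. Adjoin $s$ as in that lemma. It remains to construct $\hat y$.

In block $b$, put

$$z_j=t^2\zeta_j+(A_b)_{jj}(1+s)^{n_j},\qquad z_i=t^2\zeta_i\quad(i>j).$$

Since $A_b$ is upper triangular, this adds $\tau^{n_j}$ to $y_j$ and leaves the later coordinates unchanged, whatever the earlier $z_i$ may be. Determine the earlier $z_i$ by solving

$$\hat U_i(z)=t^{-n_i}e_{ij}\tau^{a^j_i/h_b},\qquad i\in I_b,\ i<j.$$

The right sides are bounded. For these $i$, (2.1) now holds with error $O(t^{n_i+\nu})=O(\delta\sigma^{a^j_i})$. Block $b$ has moved by $O(\sigma^{Nh_b})$.

Next put $\sigma'=\sigma^{0.9}$ and treat the blocks $c=b-1,\dots,1$ in turn. When block $c$ is reached, the state is $\sigma^{Nh_{c+1}}$-accurate through $c$, and all later variables have $u_i=O(\sigma^{w_i-\eta_i})$. Since $w_i\ge19\eta_i$, the state is $\sigma'$-admissible above $c$. Call

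$$\mathrm{IMPROVE}_c\bigl(\sigma^{Nh_{c+1}},(\sigma')^{4Nh_c}\bigr),\qquad\text{and then}\qquad\mathrm{MODEL}_c(\sigma'). \tag{2.9}$$

Use the resulting model to solve (2.1) for $i\in I_c$; the scaled right sides are again bounded. The error in $u_i$ is $O(\sigma^{0.72ND_ch_c})$. By (2.6) and $D_c\ge10$,

$$0.72ND_ch_c\ge NDh_b+2Nh_c,$$

so this error is $O(t^{ND}\sigma^{a^j_i})$. The last move of block $c$ has size $O(\sigma^{Nh_c})$. The state is therefore $\sigma^{Nh_c}$-accurate through $c-1$, and we may continue.

Now request $f(\hat y)$. The stated tolerance suffices for Lemma 2.2, because $K_0+NDh_b\le mK_0$. We obtain $U_j(t^2\zeta)$ with error $O(t^{\nu-1})$. Dividing the coefficient of $\zeta^\beta$ by $t^{2|\beta|}$ gives $\hat U_j$ with error $O(t^{\nu-3D})$. After at most $d$ components, the exponent is still at least

$$N(D-1)-3Dd=N(0.9D-1)\ge0.8ND.$$

*The procedure IMPROVE.* While $R>R'$, make the following *pass*. Put $t=R^{1/(4N)}$, call $\mathrm{MODEL}_b(t^{1/h_b})$, and solve $\hat U(z)=0$. Replace $y_I$ by $y_I(z)$, and replace $A_b$ by the upper triangular part of $S\hat U'(z)S^{-1}A_b$. The errors in block $b$ are now

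$$O(t^{0.8ND-N})=O(R^{D/6}).$$

The block has moved by $O(R)$, since $u_I=O(R)$ both before and after. So the state is still $R$-accurate through $b-1$. Put $R^+=\max(R^{D/6},R')$, call $\mathrm{IMPROVE}_{b-1}(R,R^+)$, and replace $R$ by $R^+$. The admissibility needed for this call holds in block $b$ because $u_I=O(R^+)$. It holds in the later blocks because $R^+\ge R'$ and $h_{b-1}>h_b$. ∎

A *cycle* starts with $\mathcal R=\mathbb C$, with an iterate $\xi+y$ within $\rho$ of $x^*$, where $\xi\in X$, and with each $A_b$ within $\rho$ of $\partial u_{I_b}/\partial y_{I_b}(0)$. It calls $\mathrm{IMPROVE}_q(\rho,\rho^{m/6})$. It then applies one step (1.1) to the equation $\Pi F(\xi+y)=0$ for $\xi$, and evaluates $F$ at the result. All errors are then $O(\rho^{m/6})$. Hence, if $\rho$ is sufficiently small, the next cycle may start from

$$\rho^+=\rho^{m/7}. \tag{2.10}$$

We turn to the cost of a cycle, and put $\Lambda=1+L/\log m$. For $b<q$, every call of $\mathrm{IMPROVE}_b$ makes at most

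$$\ell_b=\bigl\lceil\log(4v_b)/\log(D_b/6)\bigr\rceil$$

passes. For the call in (2.9), the ratio of the exponents is $3.6v_b$. A call from $\mathrm{IMPROVE}_{b+1}$ needs only one pass unless $b=b_0$, and then the ratio is at most $m\le v_b$. The top call makes $\ell_q=1$ pass if block $q$ is high, and $\ell_q=O(\log m)$ passes otherwise.

Let $X_b$ and $Y_b$ be the largest numbers of requests, recursive ones included, in a call of $\mathrm{MODEL}_b$ and of $\mathrm{IMPROVE}_b$. Put $Z_b=1+\sum_{c\le b}(X_c+Y_c)$. Then

$$X_b\le d_bZ_{b-1},\qquad Y_b\le\ell_b(X_b+Y_{b-1}),\qquad Z_b\le4d_b\ell_bZ_{b-1}. \tag{2.11}$$

Along a chain of nested calls, the algebra is enlarged at most once for each block. The number $Z$ of requests in a cycle and the largest dimension $\Delta$ of an algebra therefore satisfy

$$Z\le\prod_b4d_b\ell_b,\qquad\Delta\le\prod_b(6N^2D_b+1)\binom{D_b+d_b}{d_b}. \tag{2.12}$$

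We also need to know where the requests lie. Consider a call for block $b$ with initial accuracy $R$ and final accuracy $R'$, where $R'=R$ for MODEL. Every call that it makes for an earlier block has initial accuracy at most $R^{1/4}$. No nested call uses a scale $\sigma$ smaller than $(R')^{1/(4Nh_b)}$. By induction, all its requests lie within $O(R^{4^{-b}})$ of its initial point, and their tolerances $\varepsilon$ satisfy

$$(R')^{mk_b}\le\varepsilon\le R^{4^{-b}}. \tag{2.13}$$

In particular, every request of the cycle lies at a point of size $O(\rho^{4^{-q}})$ and has $\varepsilon\ge\rho^{m^2\mu}$.

We divide the requests into *batches*. A request made directly by MODEL for a high block is a batch by itself. A call for a low block, made directly by a procedure for a high block, supplies one batch consisting of all its requests, with one exception: a call of IMPROVE is first cut into $O(\Lambda)$ runs of passes, each with $R'\ge R^m$, and each run is a batch. If all blocks are low, the whole cycle is one batch.

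**LEMMA 2.4.** *A cycle with $n_B$ batches needs $J=O(\Lambda n_B)$ derivative evaluations and $O(mJ+QZ\Delta^2)$ function evaluations. Here $Q=1$ if $b_0=0$, and $Q=4^qm^2k_{b_0}$ otherwise.*

*Proof.* Consider a request for $f(\hat y)$ with tolerance $\varepsilon$. View $\hat y$ as a polynomial in the adjoined variables. We need the Taylor coefficients of $f\circ\hat y$ for the exponents $\beta$ that survive in the algebra. This function is bounded and holomorphic on the unit polydisc. Its divided difference on the grid $\{\varepsilon\beta':0\le\beta'\le\beta\}$ is therefore the required coefficient up to $O(\varepsilon)$. Since $|\beta|<\Delta$, it suffices to find at most $\Delta$ ordinary values of $f$, with errors $O(\varepsilon^\Delta)$. Their arguments lie within $O(\varepsilon)$ of the constant term of $\hat y$.

For each batch there are a known point $y^0\in\mathbb C^d$ and a number $r$ such that all these arguments lie within $O(r)$ of $y^0$, and $r^Q\le\varepsilon\le r$. For a single request take $r=\varepsilon$. For the other batches take $r=R^{4^{-q}}$ and use (2.13).

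The current $\xi$ is within $O(\rho^{4^{-q}})$ of $\phi(y^0)$, and $r\ge\rho^{m^2\mu}$. Hence $O(\Lambda)$ steps (1.1), applied to the nonsingular equation $\Pi F(\xi+y^0)=0$, give $\phi(y^0)$ with error $O(r)$. Evaluate the derivative once more at that point. For every $y$ within $O(r)$ of $y^0$, a chord iteration with this derivative multiplies the error in $\phi(y)$ by $O(r)$. Each ordinary value of $f$ thus costs $O(Q\Delta)$ function evaluations and no further derivative. ∎

A cycle can be cut into $J$ steps with one derivative evaluation each. By (2.10), the r-order per step is then at least $(m/7)^{1/J}$. It exceeds two if

$$J<\log_2(m/7). \tag{2.14}$$

The following standard enumeration argument removes the dependence on data.

**LEMMA 2.5.** *Let countably many methods obey the same limits on evaluations per step, and let $p>1$. There is a method obeying those limits whose r-order is at least $p$ for every $F\in\mathcal F(\mu)$ on which one of them has r-order greater than $p$.*

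*Proof.* Enumerate the pairs $(i,n_0)$. For each in turn, run method $i$ from its beginning. Abandon the run at the first step $n\ge n_0$ at which its least residual exceeds $\exp(-p^n)$. Under the hypothesis, some run is never abandoned. The first such run begins after finitely many steps and has r-order at least $p$. ∎

Our data can be taken from a countable set. The spaces $Y,Y'$ can be spanned by vectors from a fixed countable dense set. The spaces $X,X'$ can be cut out by functionals from a fixed countable family that separates points. The weights, orders, indices and rational numbers used from Lemma 2.1 range over a countable set. The initial $\rho$, iterate and matrices may be chosen from countable dense sets. We also include (1.1), with a countable dense set of initial iterates. If a scheme with unsuitable data becomes undefined, leaves the ball, or would exceed its budget, we let it evaluate $F$ at the center thereafter. By Lemma 2.5, it is now enough to obtain r-order greater than two for each $F$ with suitable data.

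*Proof of the upper bound in Theorem* 1.1. Put $n=\lfloor c_0\log L\rfloor$, where $c_0>0$ is a small absolute constant, and put $m=\lceil\mu^{1/n^2}\rceil$. Then $\Lambda=O(n^2)$. Let $b_1$ be the number of blocks with $k_b\le\mu^{1/n}$. By (2.3), the remaining blocks contain fewer than $n$ variables altogether. Let $b_0$ be the least index $\ge b_1$ that satisfies (2.5). If $b_0>0$, then $k_{b_0}\le\mu^{1/n}m^n$. By (2.3) and (2.12),

$$Z\le L^{O(q)},\qquad\Delta\le L^{O(q)}m^{O(n)},\qquad Q\le\mu^{O(1/n)}.$$

Since $q\log L=o(L/n)$, a whole cycle uses $\mu^{O(1/n)}$ function evaluations.

To count derivatives, note that for high blocks (2.11) also holds with batches in place of requests. The starting value is then $Z_{b_0}=O(q\Lambda)$. Hence

$$n_B=O(q\Lambda)\prod_{b>b_0}4d_b\ell_b.$$

The product of these $d_b$ is at most $2^n$. For $1\le i\le n$, put $\lambda_i=\log v_{q-i}/\log m$ if $q-i>b_0$, and $\lambda_i=0$ otherwise. In the first case $\ell_{q-i}=O(1+\lambda_i)$. By (2.3), $\sum i\lambda_i\le n^2$. The inequality of the arithmetic and geometric means, applied to the numbers $i(1+\lambda_i)$, gives

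$$\prod_{i=1}^n(1+\lambda_i)\le\frac{(2n)^n}{n!}\le(2e)^n.$$

Thus $J=O(C^nn^4\sqrt L)$ with an absolute constant $C$. Choose $c_0$ so that $C^n\le L^{1/4}$. Since $\log m\ge L/n^2$, (2.14) holds for large $\mu$. ∎

*Proof of the upper bound in Theorem* 1.2. Here $d$ is the fixed bound on the nullity, and constants may depend on it. Take $b_0=0$. Then $q\le d$, $\ell_q=1$, and $\ell_b=O(\Lambda)$. Hence $Z=O(\Lambda^{d-1})$, $J=O(\Lambda^d)$, and $\Delta\le m^{O(1)}$. Let $m=\lceil\exp(C_1L^{d/(d+1)})\rceil$. For large $\mu$ we have $\Lambda\le2L^{1/(d+1)}/C_1$, so (2.14) holds if $C_1$ is large enough. A cycle uses $m^{O(1)}$ function evaluations. ∎

*Proof of the upper bound in Theorem* 1.3. Take $m=10$ and $b_0=0$. Then $Z$ and $\Delta$ are at most $L^{O(q)}$, so a cycle uses $\exp(O(\sqrt L\log L))$ evaluations. Let a step consist of two cycles. The r-order is at least $(10/7)^2>2$. ∎

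**3. Examples and Lower Bounds.** The auxiliary notation of Section 2 is no longer needed, and we reuse some of its letters. All three lower bounds follow from one statement.

**PROPOSITION 3.1.** *Let $d\ge1$, $W\ge2$ and $p\ge2$ be integers. Put $B=6W^2$ and $k=B^{8p}$. For every method on $\ell^2$ there are an $F\in\mathcal F_d(k^{d(d+1)/2})$ and a constant $C_0$ with the following property. Divide the evaluations into consecutive windows of length $W$. If each of the first $n$ windows contains fewer than $p^d$ derivative evaluations, then all their points are at distance at least $\exp(-C_0(24W^3)^n)$ from $x^*$.*

We identify $E$ with $\ell^2\times\mathbb C^d$ and write $x=(x_0,x_1,\dots,x_d)$. Bars $|\cdot|$ denote the norm in each factor. All maps will be bounded and holomorphic on the ball of radius two, with supremum norm $\|\cdot\|_\infty$. The examples are

$$F_0=G_0,\qquad F_j=G_j^{\,k^j}+H_jF_{<j},\quad1\le j\le d. \tag{3.1}$$

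Here $F_{<j}=(F_0,\dots,F_{j-1})$, each $H_j(x)$ is a linear functional, and

$$\|H_j\|_\infty\le1,\qquad\|G_j-x_j\|_\infty\le\alpha=\frac1{10(d+1)}.$$

By Cauchy's estimate, $x-G(x)$ is a contraction of the unit ball with constant $1/10$. So $G$ is 2-Lipschitz there and has a single zero $x^*$, which is simple, and $\|G(x)\|\ge0.9\|x-x^*\|$. The map $F$ is obtained from $(G_0,G_1^k,\dots,G_d^{k^d})$ by applying a triangular operator with bounded inverse. It therefore belongs to $\mathcal F_d(k^{d(d+1)/2})$.

The term $H_jF_{<j}$ conceals $G_j$ unless $G_{j-1}$ is very much smaller. We shall show that every substantial reduction of $G_j$ forces the method to reduce $G_{j-1}$ afresh, and that reducing $G_0$ consumes derivatives.

*Proof of Proposition* 3.1. Start with $G(x)=x$ and $H_j=0$. When the method announces its $t$th point $z_t$, we modify $G_0,\dots,G_d$ in turn, without altering any earlier answer, and then answer. Each $G_j$ and $H_j$ will change by at most $\varepsilon_t=\alpha2^{-t}$. The maps therefore converge to a member of the family (3.1) that gives the same answers.

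For $U\subset\{1,\dots,t-1\}$, put

$$\omega_U(x)=\prod_{s<t,\ s\notin U}\bigl(\langle x-z_s,\nu_s\rangle/3\bigr)^2,$$

where $\nu_s$ is a unit vector with $\langle z_t-z_s,\nu_s\rangle=\|z_t-z_s\|$. Then $\|\omega_U\|_\infty\le1$. Let $\beta_0(U)$ be the smaller of $1$ and the distance from zero to the affine hull of $\{G_0(z_s):s\in U\}$. For $j\ge1$, let $\beta_j(U)=\min(1,\min_{s\in U}|G_j(z_s)|)$. We set $\beta_j(\emptyset)=1$ for all $j$.

*Modification of $G_0$.* Consider every set $U$ of earlier function evaluations with $\beta_0(U)>0$. There is a functional $\pi_U$ of norm at most $1/\beta_0(U)$ that equals one on the vectors $G_0(z_s)$, $s\in U$, and is represented by a vector in their span. Choose orthonormal vectors $e_U\in\ell^2$ orthogonal to the current values $G_0(z_1),\dots,G_0(z_t)$. Add to $G_0$ the map

$$\sum_U\varepsilon_t2^{-t-2}\beta_0(U)\,\omega_U\,(1-\pi_UG_0)\,e_U .$$

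Its norm is at most $\varepsilon_t$. It vanishes at all earlier points, and so does its derivative at the earlier derivative evaluations. By (3.1), all earlier answers are preserved.

Put $c_U=\varepsilon_t2^{-t-2}\beta_0(U)\omega_U(z_t)$. If $c_U\ne0$, the functional $\pi_U+c_U^{-1}\langle\cdot,e_U\rangle$ equals one on the new values $G_0(z_s)$, $s\in U\cup\{t\}$. Its norm is at most $2/|c_U|$. Hence

$$\beta_0(U\cup\{t\})\ge|c_U|/2. \tag{3.2}$$

*Modification of $G_j$, $j\ge1$.* Call $U$ *safe* if $|U|\le W$ and, for some $\theta\ge\theta_0$, the current values satisfy

$$|G_j(z_s)|\le e^{-\theta},\qquad|G_{j-1}(z_s)|\ge e^{-2\sqrt k\,\theta},\qquad s\in U. \tag{3.3}$$

The constant $\theta_0$, and the constants $C$ below, depend only on $d,k,W$. The empty set is safe. Among the safe sets, choose one for which

$$\Delta=\pm\,\varepsilon_t\beta_j(U)\,\omega_U$$

has the largest modulus at $z_t$. Put $\tilde G_j=G_j+\Delta$, with the sign chosen so that $|\tilde G_j(z_t)|\ge|\Delta(z_t)|$.

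If $U$ is nonempty, we must compensate by changing $H_j$. Put $K=k^j$ and write

$$\tilde G_j^K-G_j^K=\Delta S,\qquad S=\sum_{a+a'=K-1}\tilde G_j^{\,a}G_j^{\,a'}.$$

Each term of $S$ has a factor $\Gamma^a$, with $\Gamma\in\{G_j,\tilde G_j\}$ and $a\ge(K-1)/2$. Replace this factor by $r(\Gamma)$, where $r(\zeta)$ is the remainder of $\zeta^a$ modulo $\prod_{s\in U}(\zeta-\Gamma(z_s))^2$. The coefficient of $\zeta^l$ in $r$ is a homogeneous polynomial of degree $a-l\ge K/4$ in the numbers $\Gamma(z_s)$, which have modulus at most $2e^{-\theta}$. We obtain a function $S_0$ that agrees with $S$ to first order at the points of $U$ and satisfies

$$\|S_0\|_\infty\le Ce^{-K\theta/4}.$$

By (3.1), $\|F_{<j}\|\ge\frac12|G_{j-1}|^{K/k}$. For $s\in U$ there is therefore a functional $\pi_s$ with $\pi_sF_{<j}(z_s)=1$ and norm at most $2e^{2K\theta/\sqrt k}$. Put

$$\chi=\prod_{s\in U}(1-\pi_sF_{<j})^2.$$

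Expanding the product gives $1-\chi=QF_{<j}$, with $Q$ holomorphic and functional-valued. Since $\sqrt k\ge32W$, we have $\|Q\|_\infty\le Ce^{K\theta/8}$. Replace $H_j$ by $H_j-\Delta S_0Q$. If $\theta_0$ is large, this is a change of at most $\varepsilon_t$. The total change in $F_j$ is

$$\Delta\,(S-S_0+S_0\chi).$$

It vanishes with its derivative at every earlier point. By (3.1), so do the changes in $F_{j+1},\dots,F_d$. If $U$ is empty, the factor $\Delta$ alone ensures this.

*An inequality for the limiting map.* From now on $G_j$ and $\beta_j$ refer to the limit, and we put $\lambda_j(s)=-\log|G_j(z_s)|\ge-1$. A modification at time $t$ changes each earlier $G_j(z_s)$ by a relative amount at most $\varepsilon_t$. The total later change in its logarithmic modulus is thus less than one. Taking $U=\emptyset$ at the first occurrence of a point shows that all $\lambda_j(s)$ are finite.

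Let $\theta\ge\theta_0+3$. We say that evaluation $s$ is *$(j,\theta)$-exposed* in the following cases: for $j=0$, if it is a derivative evaluation; for $j\ge1$, if $\lambda_{j-1}(s)>\sqrt k\,\theta$. Suppose that $U\subset\{1,\dots,t-1\}$ has at most $W$ elements, that none is $(j,\theta)$-exposed, and that $\lambda_j\ge\theta$ on $U$. If $j\ge1$, then $U$ was safe at time $t$, with $\theta-1$ in (3.3). The choice of $\Delta$, or (3.2) if $j=0$, gives

$$\beta_j(U\cup\{t\})\ge e^{-C_1t}\beta_j(U)\prod_{s<t,\ s\notin U}\|z_t-z_s\|^2, \tag{3.4}$$

where $C_1>0$ depends only on $d$.

Fix a window $\{t_0+1,\dots,t_0+W\}$, and put

$$\Theta=\Theta(t_0)=C_0+\sum_{s\le t_0}\bigl(\lambda_d(s)+C_1+3\bigr),$$

where $C_0$ is sufficiently large in terms of $d,k,W$. Call an evaluation $t$ of the window *deep* if $\lambda_d(t)\ge\Theta$. If $t$ is deep and $s\le t_0$, the Lipschitz bound for $G_d$ gives $\|z_t-z_s\|\ge|G_d(z_s)|/4$. Consequently,

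$$e^{-C_1t}\prod_{s\le t_0}\|z_t-z_s\|^2\ge e^{-2\Theta}. \tag{3.5}$$

In the next two claims, all evaluations belong to the window, and $\theta\ge\Theta$.

*Claim* 1. *Suppose that $\lambda_j(t)>B\theta$ and that all evaluations within $e^{-\theta}$ of $z_t$ are deep. Then one of them, $s$, is $(j,\theta)$-exposed and has $\theta\le\lambda_j(s)\le B\theta$.*

Among the first $W$ spherical shells of width $e^{-\theta}/(4W)$ about $z_t$, with the center omitted, one contains no point of the window. Let $V$ be the set of evaluations that it surrounds. Then $t\in V$, the points of $V$ lie within $e^{-\theta}/4$ of $z_t$, and they are at least $e^{-2\theta}$ from the other points of the window. The Lipschitz bound gives $\lambda_j\ge\theta$ on $V$.

List $V$ as $s_1<s_2<\cdots$. As long as $s_1,\dots,s_{i-1}$ are not exposed, repeated use of (3.4) and (3.5) gives

$$\lambda_j(s_i)\le-\log\beta_j(\{s_1,\dots,s_i\})\le i(2\Theta+4W\theta)\le B\theta.$$

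Since $\lambda_j(t)>B\theta$, some element of $V$ is exposed. The first such element proves the claim.

*Claim* 2. *Let $0\le j<d$. Suppose that $\lambda_j(t)>k^{1/4}B\theta$ and that all evaluations within $(j+1)e^{-\theta}$ of $z_t$ are deep. Then at least $p^{j+1}$ of them are derivative evaluations.*

For $0\le i<p$, put $\vartheta_i=B^{2i}\theta\le k^{1/4}\theta$. Claim 1 gives a $(j,\vartheta_i)$-exposed evaluation $s_i$ within $e^{-\theta}$ of $z_t$, with

$$\vartheta_i\le\lambda_j(s_i)\le B\vartheta_i.$$

If $j=0$, these are $p$ distinct derivative evaluations. If $j\ge1$, then

$$\lambda_{j-1}(s_i)>\sqrt k\,\vartheta_i\ge k^{1/4}B\,(2B\vartheta_i).$$

By induction, there are at least $p^j$ derivative evaluations within $je^{-2B\vartheta_i}$ of $z_{s_i}$. At these points, $|G_j|$ is within a factor of two of $|G_j(z_{s_i})|$. Their values of $\lambda_j$ therefore lie in $[\vartheta_i-1,B\vartheta_i+1]$. These intervals are disjoint for different $i$, so we have found $p^{j+1}$ distinct derivative evaluations. This proves the claim.

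Suppose now that $\lambda_d(t)>2B\Theta$ for some $t$ in the window. All evaluations within $(d+1)e^{-2\Theta}$ of $z_t$ are then deep. Claim 1, with $j=d$ and $\theta=2\Theta$, gives an evaluation $s$ with $\lambda_{d-1}(s)>\sqrt k\,\theta$. Claim 2, applied at $s$, shows that the window contains at least $p^d$ derivative evaluations.

In a window with fewer derivative evaluations we therefore have $\lambda_d\le2B\Theta$ throughout, and

$$\Theta(t_0+W)\le4WB\,\Theta(t_0)=24W^3\,\Theta(t_0).$$

Finally, $\|z_t-x^*\|\ge\frac12e^{-\lambda_d(t)}\ge e^{-\Theta(nW)}$ for $t\le nW$. This proves the proposition. ∎

*Proof of the lower bounds in Theorems* 1.1–1.3. Let $M$ be large, and consider a method with at most $M+1$ evaluations per step. By adding function evaluations, we may assume that there are exactly $M+1$. Put $J=\lceil10\log_2M\rceil$ and $W=J(M+1)$. If every window contains fewer than $p^d$ derivative evaluations, Proposition 3.1 gives a map on which the r-order is at most

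$$(24W^3)^{1/J}\le M^{5/J}\le\sqrt2.$$

The multiplicity $\mu'$ of its root satisfies

$$\log\mu'=4d(d+1)p\log B=O(d^2p\log M). \tag{3.6}$$

For Theorem 1.1, a window contains at most $J$ derivative evaluations. Take $p=2$ and $d=\lceil\log_2(J+1)\rceil$. Then $\log\mu'=O(\log M\,(\log\log M)^2)$. Hence $\mu'\le\mu$ for $M=\lceil\mu^{c/(\log\log\mu)^2}\rceil$, if $c$ is small.

For Theorem 1.2, keep $d$ fixed and take $p=\lceil(J+1)^{1/d}\rceil$. Then $\log\mu'=O_d((\log M)^{1+1/d})$. Hence $\mu'\le\mu$ for $M=\lceil\exp(c_d(\log\mu)^{d/(d+1)})\rceil$.

For Theorem 1.3, take $p=2$ and $d=\lceil\log_2(W+1)\rceil$, so that $p^d$ exceeds the length of a window. Then $\log\mu'=O((\log M)^3)$. Hence $\mu'\le\mu$ for $M=\lceil\exp(c(\log\mu)^{1/3})\rceil$. ∎

Convergence theorems for singular problems usually restrict the initial iterate to an open region, such as the cone in [13]. This does not evade the lower bounds. Take any iteration that obeys one of the budgets just considered, and start it from each point of a countable dense subset of the ball. Combine these methods by Lemma 2.5, with $p=3/2$, and apply the preceding proof to the result. We obtain a single map $F$ on which none of them has r-order greater than $3/2$. For this map, the iteration has no open region of quadratic convergence.

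---

1. D. ABRAMOVICH, M. TEMKIN & J. WŁODARCZYK, "Functorial embedded resolution via weighted blowings up," *Algebra Number Theory*, v. 18, 2024.

2. R. P. BRENT, "Some efficient algorithms for solving systems of nonlinear equations," *SIAM J. Numer. Anal.*, v. 10, 1973, pp. 327–344.

3. R. P. BRENT, S. WINOGRAD & P. WOLFE, "Optimal iterative processes for root-finding," *Numer. Math.*, v. 20, 1973, pp. 327–341.

4. R. A. CASTRO MARÍN, "Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations," arXiv:2611.08801, 2026.

5. J. P. D'ANGELO, *Several Complex Variables and the Geometry of Real Hypersurfaces*, CRC Press, Boca Raton, 1993.

6. L. M. DELVES & J. N. LYNESS, "A numerical method for locating the zeros of an analytic function," *Math. Comp.*, v. 21, 1967, pp. 543–560.

7. M. GIUSTI, G. LECERF, B. SALVY & J.-C. YAKOUBSOHN, "On location and approximation of clusters of zeros: Case of embedding dimension one," *Found. Comput. Math.*, v. 7, 2007.

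8. M. GIUSTI & J.-C. YAKOUBSOHN, "Numerical approximation of multiple isolated roots of analytic systems," arXiv:1707.06301, 2017.

9. A. GRIEWANK, "On solving nonlinear equations with simple singularities or nearly singular solutions," *SIAM Rev.*, v. 27, 1985, pp. 537–563.

10. A. GRIEWANK & M. R. OSBORNE, "Analysis of Newton's method at irregular singularities," *SIAM J. Numer. Anal.*, v. 20, 1983, pp. 747–773.

11. J. D. HAUENSTEIN, B. MOURRAIN & A. SZANTO, "On deflation and multiplicity structure," *J. Symbolic Comput.*, v. 83, 2017, pp. 228–253.

12. M. KARAPETYANTS, V. KOLMOGOROV & J. ZAPATA, "A superlinear arclength endgame for corank-one singular polynomial systems," arXiv:2607.06329, 2026.

13. C. T. KELLEY, "A Shamanskii-like acceleration scheme for nonlinear equations at singular roots," *Math. Comp.*, v. 47, 1986, pp. 609–623.

14. C. T. KELLEY & R. SURESH, "A new acceleration method for Newton's method at singular points," *SIAM J. Numer. Anal.*, v. 20, 1983, pp. 1001–1009.

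15. G. LECERF, "Quadratic Newton iteration for systems with multiplicity," *Found. Comput. Math.*, v. 2, 2002, pp. 247–293.

16. K. LEE, N. LI & L. ZHI, "Two-step Newton's method for deflation-one singular zeros of analytic systems," arXiv:2305.10803, 2023.

17. A. LEYKIN, J. VERSCHELDE & A. ZHAO, "Newton's method with deflation for isolated singularities of polynomial systems," *Theoret. Comput. Sci.*, v. 359, 2006, pp. 111–122.

18. N. LI & L. ZHI, "Computing isolated singular solutions of polynomial systems: Case of breadth one," *SIAM J. Numer. Anal.*, v. 50, 2012, pp. 354–372.

19. A. S. NEMIROVSKY & D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester, 1983.

20. E. SCHRÖDER, "Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen," *Math. Ann.*, v. 2, 1870, pp. 317–365.

21. V. E. SHAMANSKII, "A modification of Newton's method," *Ukrain. Mat. Zh.*, v. 19, 1967, pp. 133–138.
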